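# Two-Round Protocols for Locally Private U-Statistics of Any Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of U-statistics under $\varepsilon$-local differential privacy, for an arbitrary bounded kernel of degree $m$ on a domain of size $k$. The existing general theory covers pairwise statistics, and higher degrees were left open by Bell et al. (2020) and Ghazi et al. (2023). We determine the exponent of $k$ for every degree and every number of rounds. At a fixed small accuracy, one round takes $\Theta(k/\varepsilon^2)$ users in the worst case. Two rounds take $k^{1-1/m}/\varepsilon^2$ users, up to a factor $\log^2 k$, and no further interaction improves the exponent. Our protocol uses one bit per user. It fits two synthetic distributions in succession, and its error is controlled by a product of their errors. We also characterize the one-round complexity of each individual kernel. Finally, we show that a second round reduces the complexity of *every* pairwise statistic to at most about its square root, whereas from degree three on there are kernels for which interaction saves at most a logarithmic factor.

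## 1. Introduction

Many quantities in statistics and machine learning are averages over tuples of observations. The area under the ROC curve and Kendall's tau involve pairs, the losses of metric learning involve triplets, and common dependence measures involve four or five points. These are all U-statistics (Hoeffding, 1948). They are awkward to estimate under local differential privacy, where each user randomizes her own record, because no party ever holds a tuple on which the kernel could be evaluated.

Let $\mathcal X$ be a set of size $k\ge2$, let $m\ge2$, and let $f:\mathcal X^m\to[-1,1]$ be a known symmetric kernel. There are $n$ users, who hold independent draws from an unknown distribution $p$. Our target is

$$U(p)=\mathrm E\,f(X_1,\ldots,X_m),\qquad X_1,\ldots,X_m\ \text{i.i.d. from } p. \tag{1}$$

A protocol is a terminating exchange of finite messages between a server and the users. The server's randomness is a public seed, and each user also has private randomness. The protocol is $\varepsilon$-private if, given the seed, changing one record changes the probability of any transcript by a factor of at most $e^\varepsilon$. In an $r$-round protocol, the users speak once each, in $r$ batches, and each batch sees the earlier messages. In a fully interactive protocol, users may speak any number of times and in any order.

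We take $0<\varepsilon\le1$ and $0<\alpha\le 1$, and write $N=n\varepsilon^2$. Let $N_r(f,\alpha)$ be the least $N$ for which some $\varepsilon$-private $r$-round protocol estimates (1) within $\alpha$, with probability at least $2/3$, for every $p$. The value $r=\infty$ refers to full interaction. Let $N_r(k,\alpha)$ be the supremum over all kernels of degree $m$. Constants $c,C>0$ depend only on $m$ and may change from line to line.

For all sufficiently small $\alpha$, we prove the following bounds on $N_r(k,\alpha)$, up to such constants.

| Rounds | Upper bound | Lower bound |
|---|---|---|
| $r=1$ | $k\alpha^{-2}$ | $k\alpha^{-2}$ |
| $2\le r\le\infty$ | $\min\{k^{1-1/m}\alpha^{-2-2/m}\log^2k,\ \ k\alpha^{-1}+\alpha^{-2}\}$ | $k^{1-1/m}\alpha^{-2/m}+\alpha^{-2}$ |

The second row is our main contribution. It gives the exponent $1-1/m$ whenever $\alpha=k^{-o(1)}$, and to our knowledge it is new even for $m=2$. It does not give the exact power of $\alpha$. We also prove two results on individual kernels. The first expresses the one-round complexity, at any degree, through a factorization norm. The second shows that a quadratic gain from interaction is guaranteed at degree two, and that no polynomial gain is guaranteed at any higher degree.

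Section 2 discusses earlier work, Section 3 constructs the protocol, and Section 4 states the guarantees. Section 5 lists the remaining questions. All proofs are in the Appendix.

## 2. Literature review on private U-statistics

With a trusted curator, U-statistics have been studied by Chaudhuri et al. (2024). Sinh and Ramon (2026) treat higher degrees using secure computation. In the local model neither resource is available, and three lines of work are relevant.

### 2.1 Protocols for pairwise statistics

Bell et al. (2020) gave a one-round protocol for general pairwise kernels, based on randomized response. The closest work to ours is Ghazi et al. (2023). Building on the theory of linear queries of Edmonds et al. (2020), they obtained nearly matching one-round bounds for each pairwise kernel, in terms of an approximate factorization norm. They also gave a three-round protocol with error $O(N^{-1/2})$ once the sample size exceeds a polynomial in the factorization norm and $\log k$. Both papers name higher degrees as an open direction. Neither determines how many users an interactive protocol needs.

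### 2.2 Debiasing methods

Butucea and Issartel (2021) and Butucea et al. (2023) showed that interaction improves the estimation of power sums and of the integrated squared density. One batch estimates the distribution, and the next answers a query built from that estimate. Bounding a remainder by a product of estimation errors is the principle of doubly robust inference. See Robins et al. (2008) for higher-order versions, and Shi et al. (2021) for a version in which two fitted generators serve many test functions at once.

Theorem 5 below applies this principle to a general kernel, and gives an error of order $N^{-1/2}+k/N$. That bound says nothing when $N<k$, which is the regime of our main result.

### 2.3 Statistical queries and lower bounds

Local privacy is polynomially related to learning from statistical queries (Kasiviswanathan et al., 2011). Feldman and Ghazi (2017) used hyperplanes over finite fields to separate queries on $m+1$ points from queries on $m$ points. They also simulated queries on several points by ordinary ones, when all candidate distributions have a bounded density with respect to a common reference. We impose no such condition.

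Our hard instances also use hyperplanes, with a kernel that reconstructs a shared secret (Shamir, 1979). The information bound is in the style of Acharya et al. (2020). Its extension to full interaction uses the standard product form of transcript probabilities.

## 3. A new two-round procedure

We identify a point with its point mass, and extend $f$ multilinearly to signed measures. Any map $\phi$ on $\mathcal X$ is extended linearly, so that $\phi(\mu)=\sum_x\mu(x)\phi(x)$. We write $\mu^j$ for $j$ repeated arguments. The norm $\|\cdot\|$ is Euclidean, also for tensors. Define the seminorm

$$\|\mu\|_f=\max_{y\in\mathcal X^{m-1}}|f(\mu,y)|.$$

By symmetry and multilinearity, for every $j$,

$$|f(\mu_1,\ldots,\mu_m)|\le\|\mu_j\|_f\prod_{i\ne j}\|\mu_i\|_1. \tag{2}$$

For distributions $p$ and $q$, telescoping gives

$$U(p)-U(q)=\sum_{j=0}^{m-1}f(p-q,p^j,q^{m-1-j}),\qquad |U(p)-U(q)|\le m\|p-q\|_f. \tag{3}$$

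Estimating a mean vector $\phi(p)$ in Euclidean norm is expensive in high dimension. By (3), however, we may replace $p$ with any distribution that is close to it in $\|\cdot\|_f$. Our procedure estimates $\phi(p)$ only up to such a replacement. This costs little more than estimating a single coordinate.

### 3.1 One-bit measurements

A *feature map* is a map $\phi$ from $\mathcal X$ to the unit ball of a Euclidean space. We measure it by a public-coin variant of the halfspace mechanism of Duchi et al. (2018).

Append one coordinate to $\phi(x)$ to obtain a unit vector $\tilde\phi(x)$. The seed contains an independent standard normal vector $G_i$ for each user. User $i$ sends the bit $B_i=\operatorname{sign}\langle G_i,\tilde\phi(X_i)\rangle$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and the opposite bit otherwise. This is $\varepsilon$-private. The server averages the vectors $\sqrt{\pi/2}\,\coth(\varepsilon/2)B_iG_i$ and drops the appended coordinate. Call the result $\bar Z$.

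**Lemma 1.** *With $n$ users, $\mathrm E\bar Z=\phi(p)$ and $\operatorname{Cov}(\bar Z)\preceq 9I/N$. For every unit vector $w$ and every $t>0$,*
$$\Pr\{|\langle w,\bar Z-\phi(p)\rangle|\ge t\}\le2\exp(-cNt^2).$$

### 3.2 A tournament between convex cells

Let $\mathcal N$ be the set of empirical distributions of $\ell=\lceil2\alpha^{-2}\log(4k^{m-1})\rceil$ points of $\mathcal X$. Then $\log|\mathcal N|\le\ell\log k\le C\alpha^{-2}\log^2k$. Each $\nu\in\mathcal N$ defines a compact convex cell

$$K_\nu=\{\text{distributions } q:\ \|q-\nu\|_f\le\alpha\}.$$

Given a feature map $\phi$, define the gap between two cells by

$$d_\phi(\nu,\nu')=\min\{\|\phi(q-q')\|:\ q\in K_\nu,\ q'\in K_{\nu'}\}.$$

We select a cell by pairwise tests between convex sets, following Le Cam (1973) and Birgé (1983). All the tests use the same messages.

> **Algorithm 1: Tournament.**
>
> **Input:** A feature map $\phi$, a nonempty set $\mathcal S\subseteq\mathcal N$, and a resolution $0<\delta\le1$.
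>
> **Step 1:** Measure $\phi$ on a new batch of users to obtain $\bar Z$.
>
> **Step 2:** For each pair $\nu,\nu'\in\mathcal S$ with $d_\phi(\nu,\nu')>\delta$, take the hyperplane that perpendicularly bisects a shortest segment between $\phi(K_\nu)$ and $\phi(K_{\nu'})$. A candidate loses this match if $\bar Z$ is not strictly on its side.
>
> **Step 3:** Return a candidate that loses no match. If there is none, return any member of $\mathcal S$.

**Lemma 2.** *Every distribution $p$ lies in $K_{\nu^*}$ for some $\nu^*\in\mathcal N$. If $\nu^*\in\mathcal S$ and $N\ge C\alpha^{-2}\delta^{-2}\log^2k$, then the output $\nu$ of Algorithm 1 satisfies $d_\phi(\nu,\nu^*)\le\delta$ with probability at least $0.95$.*

The lemma does not say that $\phi(\nu)$ is close to $\phi(p)$. It says that some member of the selected cell is close to some member of the true cell.

### 3.3 Combining two tournaments

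The first tournament produces a pilot distribution $\nu$. The second uses a feature map $\psi_\nu$ built from the pilot, and considers only the candidates that agree with the first round.

> **Algorithm 2: Two-round estimator.**
>
> **Input:** Feature maps $\phi$ and $\{\psi_\nu\}_{\nu\in\mathcal N}$, and a resolution $\delta$.
>
> **Step 1:** Run Algorithm 1 with $(\phi,\mathcal N,\delta)$ on half of the users. Call the output $\nu$.
>
> **Step 2:** Set $\mathcal S=\{\nu'\in\mathcal N:d_\phi(\nu',\nu)\le\delta\}$.
>
> **Step 3:** Run Algorithm 1 with $(\psi_\nu,\mathcal S,\delta)$ on the other users. Call the output $\hat\nu$, and return $U(\hat\nu)$.

### 3.4 Choice of the feature maps

Assume $f\neq0$. Let $V$ be the span of the functions $f(\cdot,y)$, $y\in\mathcal X^{m-1}$. We call $R=\dim V\le k$ the *rank* of $f$.

The theorem of Kiefer and Wolfowitz (1960) states that any finite set spanning $\mathbb R^R$ carries a distribution whose second-moment matrix $M$ is invertible and satisfies $v^\top M^{-1}v\le R$ for every $v$ in the set. Apply it to the evaluation vectors $v(x)$ of a basis of $V$, and put $a(x)=M^{-1/2}v(x)$. This gives a distribution $u$ on $\mathcal X$ with

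$$\mathrm E_{x\sim u}\,a(x)a(x)^\top=I,\qquad \max_x\|a(x)\|^2\le R.$$

Projecting any one argument of $f$ onto $V$ leaves $f$ unchanged, so $f\in V^{\otimes m}$. Hence $f(x_1,\ldots,x_m)=T\{a(x_1),\ldots,a(x_m)\}$ for a symmetric tensor $T$. Orthonormality gives, for any signed measures $\mu_1,\ldots,\mu_j$,

$$\|T\{a(\mu_1),\ldots,a(\mu_j),\cdot\}\|^2=\mathrm E_{y\sim u^{\otimes(m-j)}}\,f(\mu_1,\ldots,\mu_j,y)^2. \tag{4}$$

We take

$$\phi(x)=R^{-1/2}a(x),\qquad \psi_\nu(x)=m^{-1/2}\bigoplus_{j=0}^{m-1}T\{a(x),a(\nu)^{m-1-j},\cdot\}. \tag{5}$$

The $j$th summand is a tensor of order $j$, and its norm is at most one by (4). Thus both are feature maps.

## 4. Sample complexity theory

We first bound the error of Algorithm 2 for general feature maps.

**Proposition 3.** *Suppose that, for every $\nu\in\mathcal N$,*
$$|f(e,\nu+\Delta_2,\ldots,\nu+\Delta_m)|\le B \tag{6}$$
*whenever $e,\Delta_2,\ldots,\Delta_m$ are signed measures of $\ell_1$-norm at most two, with $\|\psi_\nu(e)\|\le\delta$ and $\|\phi(\Delta_j)\|\le\delta$ for all $j$. If $N\ge C\alpha^{-2}\delta^{-2}\log^2k$, then $|U(\hat\nu)-U(p)|\le C\alpha+mB$ with probability at least $0.9$.*

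For the maps (5), we show that $B$ is of order $\delta(1+\sqrt R\,\delta)^{m-1}$. Here $\sqrt R\,\delta$ is the error of the first round, and $\delta$ is that of the second. The first may be much larger than one, provided the product is small. Balancing them gives the main upper bound.

**Theorem 4 (Two rounds).** *Every kernel of degree $m$ and rank $R$ satisfies*
$$N_2(f,\alpha)\le C\,R^{1-1/m}\,\alpha^{-2-2/m}\log^2k.$$

At high accuracy, a debiased estimator does better, and it runs in polynomial time.

**Theorem 5.** *Every kernel of degree $m$ and rank $R$ satisfies*
$$N_1(f,\alpha)\le CR\alpha^{-2},\qquad N_2(f,\alpha)\le C(R\alpha^{-1}+\alpha^{-2}).$$

In particular, two rounds attain the parametric error $N^{-1/2}$ at every degree once $N\ge R^2$. We next show that the exponent $1-1/m$ cannot be improved.

**Theorem 6 (Full interaction).** *For $\alpha\le1/3$,*
$$N_\infty(k,\alpha)\ge c\,(k^{1-1/m}\alpha^{-2/m}+\alpha^{-2}).$$

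To describe one-round protocols, let $\Gamma_f(\eta)$ be the least $\Gamma\ge1$ for which there are vectors with

$$\|a_x\|\le1,\quad\|b_y\|\le\Gamma,\quad|f(x,y)-\langle a_x,b_y\rangle|\le\eta\qquad(x\in\mathcal X,\ y\in\mathcal X^{m-1}). \tag{7}$$

This is the approximate factorization norm of $f$, viewed as a $k\times k^{m-1}$ matrix, rounded up to one.

**Theorem 7 (One round).** *Every kernel of degree $m$ satisfies*
$$N_1(f,4m\alpha)\le C\,\Gamma_f(\alpha)^2\alpha^{-2}\log k,\qquad \Gamma_f(C\alpha)\le C\{1+\alpha\sqrt{N_1(f,\alpha)}\}.$$

Thus $\Gamma_f(\alpha)^2\alpha^{-2}$ determines $N_1(f,\alpha)+\alpha^{-2}$, up to a factor $\log k$ and a constant rescaling of $\alpha$. A characterization of this type for $m=2$ is due to Ghazi et al. (2023). The theorem shows that a matrix norm still suffices at higher degrees.

**Example 1 (Rank statistics).** Let $\mathcal X=\{1,\ldots,K\}^d$, with $d$ fixed and $K$ a power of two. Suppose $f$ depends only on the relative order of its arguments in each coordinate, as for Spearman's rho and Hoeffding's $D$. Each $f(\cdot,y)$ is constant on the parts of a partition into $O(\log^dK)$ dyadic boxes, and each point lies in $(1+\log_2K)^d$ dyadic boxes. Taking $a_x$ to be the normalized indicator of those boxes gives $\Gamma_f(0)=O(\log^dK)$. Such statistics therefore need only polylogarithmically many users at fixed accuracy.

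For general kernels, we obtain the following.

**Corollary 8.** *There is $\alpha_0>0$ such that $ck\alpha^{-2}\le N_1(k,\alpha)\le Ck\alpha^{-2}$ for all $\alpha\le\alpha_0$. If also $\alpha=k^{-o(1)}$, then*
$$N_r(k,\alpha)=k^{1-1/m+o(1)}\qquad\text{for every }2\le r\le\infty.$$

Finally, we ask whether interaction helps for every difficult kernel, or only in the worst case. The answer depends on the degree.

**Theorem 9.** *(i) Every kernel of degree two satisfies $N_2(f,C\alpha)\le C\,\Gamma_f(\alpha)\,\alpha^{-3}\log^2k$. Consequently,*
$$N_2(f,C\alpha)\le C\{\sqrt{N_1(f,\alpha)}+\alpha^{-1}\}\,\alpha^{-2}\log^2k.$$

*(ii) Let $m\ge3$, and let $s\ge m^2$ be a power of two. There is a kernel of degree $m$ on $s^2$ points such that, for all $\alpha\le1/3$,*
$$cs\le N_\infty(f,\alpha)\le N_1(f,\alpha)\le Cs\,\alpha^{-2}\log s.$$

The square root in (i) is best possible. At fixed accuracy, the pairwise kernel in the proof of Theorem 6 has $N_\infty\ge c\sqrt k$, while $N_1\le Ck$ by Theorem 5.

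## 5. Discussion

We have shown that the worst-case cost of a locally private U-statistic has exponent one in the domain size with a single round, and exponent $1-1/m$ with any larger number of rounds.

The upper bounds also apply to the U-statistic of a fixed data set. Take $p$ to be the empirical distribution, and let every user take part in every measurement with budget $\varepsilon/(m+1)$. The proof of Lemma 1 applies conditionally on the data, and the U-statistic differs from $U(p)$ by at most $m^2/n$.

Two questions remain open. First, Theorems 4 and 6 differ by a factor $\alpha^{-2}\log^2k$, so we do not have the exact rate for all polynomially small $\alpha$. Second, the server in Algorithm 2 solves $\exp\{O(\alpha^{-2}\log^2k)\}$ convex programs. We do not know whether a polynomial-time server can attain the exponent $1-1/m$.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

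For a unit vector $v$ and a standard normal vector $G$, we have $\mathrm E\{\operatorname{sign}\langle G,v\rangle\,G\}=\sqrt{2/\pi}\,v$. Randomizing the bit multiplies its mean by $\tanh(\varepsilon/2)$. Hence $\mathrm E\bar Z=\phi(p)$.

For $\varepsilon\le1$, we have $\sqrt{\pi/2}\coth(\varepsilon/2)\le3/\varepsilon$. The projection of each user's vector on $w$ is therefore bounded in absolute value by $3/\varepsilon$ times that of a standard normal variable. Independence gives the covariance bound, and Hoeffding's inequality for sub-Gaussian variables gives the tail bound. This proves Lemma 1.

The first claim of Lemma 2 is Maurey's sampling argument (Pisier, 1981). Let $\nu$ be the empirical distribution of $\ell$ draws from $p$. Hoeffding's inequality and a union bound give

$$\Pr(\|\nu-p\|_f>\alpha)\le2k^{m-1}e^{-\ell\alpha^2/2}\le1/2.$$

So a suitable $\nu^*$ exists.

For the second claim, note that $\phi(p)\in\phi(K_{\nu^*})$. By convexity, in each match involving $\nu^*$, the point $\phi(p)$ lies on the side of $\nu^*$, at distance more than $\delta/2$ from the hyperplane. These hyperplanes do not depend on $\bar Z$. By Lemma 1, with probability at least $1-2|\mathcal N|e^{-cN\delta^2}\ge0.95$, the point $\bar Z$ is strictly on the side of $\nu^*$ in all these matches. Then $\nu^*$ loses no match, and every candidate with $d_\phi(\nu,\nu^*)>\delta$ loses one. This proves Lemma 2. $\square$

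### A.2 Proof of Proposition 3

**Step 1.** Fix $\nu^*$ with $p\in K_{\nu^*}$. By Lemma 2, $\nu^*\in\mathcal S$ with probability at least $0.95$. Conditionally on the first round, $\mathcal S$ and $\psi_\nu$ are fixed, so the lemma applies again. With probability at least $0.9$, therefore, $\nu^*\in\mathcal S$ and there are $p'\in K_{\nu^*}$ and $q'\in K_{\hat\nu}$ such that

$$e=p'-q'\quad\text{satisfies}\quad\|\psi_\nu(e)\|\le\delta.$$

We work on this event. Since $\|p-p'\|_f\le2\alpha$ and $\|q'-\hat\nu\|_f\le\alpha$, (3) gives

$$|U(p)-U(\hat\nu)|\le3m\alpha+\sum_{j=0}^{m-1}|f(e,p'^{\,j},q'^{\,m-1-j})|. \tag{8}$$

**Step 2.** Let $q$ be either $p'$ or $q'$. It lies in a cell $K_{\nu'}$ with $\nu'\in\mathcal S$. By the definition of $\mathcal S$, there are $q_1\in K_{\nu'}$ and $q_0\in K_\nu$ such that $\Delta_q=q_1-q_0$ satisfies $\|\phi(\Delta_q)\|\le\delta$. Moreover,

$$\|q-(\nu+\Delta_q)\|_f\le\|q-q_1\|_f+\|q_0-\nu\|_f\le3\alpha,\qquad\|\nu+\Delta_q\|_1\le3.$$

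**Step 3.** In each term of the sum in (8), replace the last $m-1$ arguments one at a time, changing $q$ to $\nu+\Delta_q$. By (2) and $\|e\|_1\le2$, each replacement changes the term by at most $3\alpha\cdot2\cdot3^{m-2}$. After all replacements, the term is at most $B$ in absolute value, by (6). Hence (8) is at most $C\alpha+mB$. $\square$

### A.3 Proof of Theorem 4

If $R<\alpha^{-2}$, then $R\alpha^{-2}\le R^{1-1/m}\alpha^{-2-2/m}$. The claim then follows from the first bound of Theorem 5, which is proved independently below. So assume $R\ge\alpha^{-2}$, and use the maps (5).

Expand the left side of (6) by multilinearity. By symmetry, a term with $j$ of the $\Delta_i$ is the tensor $T\{a(e),a(\nu)^{m-1-j},\cdot\}$ applied to $j$ vectors $a(\Delta_i)$. This tensor is a block of $\sqrt m\,\psi_\nu(e)$, so its norm is at most $\sqrt m\,\delta$. Each vector $a(\Delta_i)$ has norm at most $\sqrt R\,\delta$. The Cauchy–Schwarz inequality gives (6) with

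$$B=\sqrt m\,\delta\,(1+\sqrt R\,\delta)^{m-1}.$$

Set $\delta=\alpha^{1/m}R^{-(m-1)/(2m)}$. Then $\sqrt R\,\delta=(\alpha\sqrt R)^{1/m}\ge1$, and so

$$B\le\sqrt m\,2^{m-1}\delta^mR^{(m-1)/2}=\sqrt m\,2^{m-1}\alpha.$$

By Proposition 3, the error is at most $C\alpha$ once $N\ge CR^{1-1/m}\alpha^{-2-2/m}\log^2k$. Running the whole argument with $\alpha/C$ in place of $\alpha$ completes the proof. $\square$

### A.4 Proof of Theorem 5

**Step 1.** Split the users into $m+1$ equal groups, and put $\mu=a(p)$. Measure $R^{-1/2}a$ on each of the first $m$ groups, and multiply the results by $\sqrt R$. By Lemma 1, this gives independent estimates $\hat\mu_j=\mu+\xi_j$ with $\mathrm E\xi_j=0$ and $\operatorname{Cov}(\xi_j)\preceq\sigma^2I$, where $\sigma^2=CR/N$. At both stated sample sizes we may assume $\sigma\le1$.

For $S\subseteq\{1,\ldots,m\}$, let $T_S$ be $T$ evaluated with $\xi_j$ in each slot $j\in S$ and $\mu$ in the other slots. By independence, the second-moment matrix of $\bigotimes_{j\in S}\xi_j$ is at most $\sigma^{2|S|}I$. Together with (4), this gives

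$$\mathrm E\,T_S^2\le\sigma^{2|S|}. \tag{9}$$

The estimator $\hat U_1=T(\hat\mu_1,\ldots,\hat\mu_m)$ equals $\sum_ST_S$, and $T_\emptyset=U(p)$. Thus $\mathrm E|\hat U_1-U(p)|\le C\sigma$. Markov's inequality gives the one-round bound.

**Step 2.** Define

$$g(x)=\frac1m\sum_{j=1}^mT\{\hat\mu_1,\ldots,\hat\mu_{j-1},a(x),\hat\mu_{j+1},\ldots,\hat\mu_m\}.$$

Then $m\,g(p)=\sum_S(m-|S|)T_S$, so

$$m\,g(p)-(m-1)\hat U_1-U(p)=\sum_{|S|\ge2}(1-|S|)\,T_S.$$

By (9), the right side has mean absolute value at most $C\sigma^2$.

**Step 3.** Let $\bar g$ be $g$ clipped to $[-2,2]$, and let $D(x)=g(x)-f(x,p^{m-1})$. The argument for (9), with one slot fixed at $a(x)$, gives $\mathrm ED(x)^2\le C\sigma^2$ for each $x$. Since $|g(x)-\bar g(x)|\le(|D(x)|-1)_+\le D(x)^2$, we get $\mathrm E|g(p)-\bar g(p)|\le C\sigma^2$.

In the second round, measure $\bar g/2$ on the last group, obtaining $\bar Z$. The estimator $2m\bar Z-(m-1)\hat U_1$ has mean absolute error at most $C(N^{-1/2}+R/N)$. Markov's inequality completes the proof. $\square$

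### A.5 Proof of Theorem 6

We first prove a general bound.

**Lemma 10.** *Let $L$ be uniform on a finite set, let $p_L$ be distributions, and put $p_0=\mathrm E_Lp_L$. Suppose that*
$$\operatorname{Var}_L\{h(p_L)\}\le\lambda\|h\|_\infty^2\quad\text{for every }h:\mathcal X\to\mathbb R.$$
*If $U(p_L)>\alpha$ for half of the indices and $U(p_L)<-\alpha$ for the other half, then $N_\infty(f,\alpha)\ge1/(54\lambda)$.*

*Proof.* Let $P_L$ and $P_0$ be the laws of the seed and transcript under $p_L$ and $p_0$. Fix the seed. A transcript $\tau$ occurs exactly when every user gives the replies that $\tau$ prescribes. The users' private coins are independent, so

$$\Pr(\tau\mid x_1,\ldots,x_n)=\prod_{i=1}^n g_{i,\tau}(x_i)$$

for some nonnegative functions $g_{i,\tau}$. If $\tau$ is possible, privacy implies that these functions are positive and that $g_{i,\tau}(x)\le e^\varepsilon g_{i,\tau}(x')$ for all $x,x'$.

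Put $h_{i,\tau}=g_{i,\tau}/g_{i,\tau}(p_0)-1$. This function takes values in $[e^{-\varepsilon}-1,e^\varepsilon-1]$, and $\mathrm E_Lh_{i,\tau}(p_L)=0$. The likelihood ratio of $P_L$ to $P_0$ is $\prod_i\{1+h_{i,\tau}(p_L)\}$. Since $-\log(1+z)\le-z+z^2$ for $z\ge e^{-1}-1$,

$$\mathrm E_L\,\mathrm{KL}(P_0\|P_L)\le\mathrm E_{P_0}\sum_{i=1}^n\mathrm E_L\,h_{i,\tau}(p_L)^2\le n\lambda(e^\varepsilon-1)^2\le3\lambda N.$$

Under $P_L$, the estimate of an accurate protocol has the sign of $U(p_L)$ with probability at least $2/3$. Under $P_0$, the probability of this event, averaged over $L$, is at most $1/2$. Hence $\mathrm E_L\mathrm{TV}(P_0,P_L)\ge1/6$. The inequalities of Pinsker and Jensen give $1/36\le3\lambda N/2$. $\square$

**Step 1.** We construct the distributions. Let $\mathbb F$ be a field whose size $s$ is a power of two, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Let $u_0$ be uniform on $\mathbb F^d\times\mathbb F$. For an affine map $L:\mathbb F^d\to\mathbb F$, let $u_L$ be uniform on the graph of $L$, and set

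$$p_L=(1-\beta)u_0+\beta u_L.$$

For a uniformly random $L$, the values $L(z)$ are uniform and pairwise independent. Hence $h(u_L)=s^{-d}\sum_zh\{z,L(z)\}$ has variance at most $s^{-d}\|h\|_\infty^2$. The variance condition of Lemma 10 therefore holds with

$$\lambda=\beta^2s^{-d}. \tag{10}$$

Also, $\chi\{L(0)\}=1$ for exactly half of the maps $L$.

**Step 2.** We construct the kernel, taking $d=m-1$. Call $(z_1,\ldots,z_m)$ *generic* if every $m$ of the $m+1$ points $0,z_1,\ldots,z_m$ are affinely independent. In that case there are unique $c_1,\ldots,c_m\in\mathbb F$ with $\sum_ic_i=1$ and $\sum_ic_iz_i=0$. None of them is zero, since otherwise $0$ would lie in the affine hull of $m-1$ of the $z_i$. Define

$$f\{(z_1,t_1),\ldots,(z_m,t_m)\}=\chi\Big(\sum_ic_it_i\Big)$$

on generic tuples, and $f=0$ on the others. This kernel is symmetric.

If one argument is drawn from $u_0$, then its coordinate $t_i$ is uniform and independent of everything else, and the mean of $f$ is zero. If all the arguments of a generic tuple lie on the graph of $L$, then $\sum_ic_it_i=L(0)$. Therefore

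$$U(p_L)=\beta^m\rho\,\chi\{L(0)\},$$

where $\rho$ is the probability that a uniform tuple is generic. Each of the $m+1$ independence conditions says that a uniform $(m-1)\times(m-1)$ matrix is nonsingular. This fails with probability at most $\sum_{j\ge1}s^{-j}=1/(s-1)$. So $\rho\ge1/2$ when $s\ge2m+3$.

**Step 3.** Suppose $k\ge(4m+6)^m$. Take the largest power of two $s$ with $s^m\le k$, so that $s>k^{1/m}/2\ge2m+3$. Extend $f$ by zero to $k$ points, and set $\beta=(3\alpha)^{1/m}$. Then $|U(p_L)|>\alpha$, and Lemma 10 gives

$$N_\infty(k,\alpha)\ge\frac{s^{m-1}}{54\beta^2}\ge c\,k^{1-1/m}\alpha^{-2/m}.$$

Next, label two points of $\mathcal X$ by $\pm1$ and the others by $0$, and let $f$ be the average label of its arguments. The two distributions on $\{\pm1\}$ with means $\pm2\alpha$ satisfy Lemma 10 with $\lambda=4\alpha^2$. Hence $N_\infty(k,\alpha)\ge c\alpha^{-2}$ for every $k\ge2$. For $k<(4m+6)^m$, this bound alone implies the theorem. $\square$

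### A.6 Proofs of Theorem 7 and Corollary 8

**Step 1.** For the upper bound, take vectors as in (7), with $\eta=\alpha$ and $\Gamma=\Gamma_f(\alpha)$. Measure the map $x\mapsto a_x$. If $N\ge C\Gamma^2\alpha^{-2}\log k$, then Lemma 1 and a union bound show that, with probability at least $2/3$,

$$|\langle\bar Z,b_y\rangle-f(p,y)|\le2\alpha\quad\text{for all }y.$$

By linear programming, the server finds a distribution $q$ that satisfies the same inequalities in place of $p$. Then $\|p-q\|_f\le4\alpha$, and (3) gives $|U(q)-U(p)|\le4m\alpha$.

**Step 2.** For the lower bound, consider an $\alpha$-accurate one-round protocol. Let $Q_i^\omega(\tau\mid x)$ be the law of the message of user $i$, given the seed $\omega$. Fix $x_0\in\mathcal X$, and define

$$\Phi(x)=\left(\frac{Q_i^\omega(\tau\mid x)-Q_i^\omega(\tau\mid x_0)}{Q_i^\omega(\tau\mid x_0)^{1/2}}\right)_{\omega,i,\tau},$$

where $\tau$ ranges over the possible messages. We regard this as a vector in a Hilbert space whose squared norm sums over $i,\tau$ and averages over $\omega$. Privacy gives $\|\Phi(x)\|^2\le n(e^\varepsilon-1)^2\le3N$.

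Given the seed, the messages are independent. Bound each Kullback–Leibler divergence by the chi-square divergence, and use $Q_i^\omega(\tau\mid q)\ge Q_i^\omega(\tau\mid x_0)/3$. The laws of the seed and transcript under $p$ and $q$ then satisfy

$$\mathrm{KL}(P_p\|P_q)\le3\|\Phi(p-q)\|^2.$$

If $\|\Phi(p-q)\|\le1/4$, Pinsker's inequality gives $\mathrm{TV}(P_p,P_q)\le\sqrt{3/32}<1/3$. The two events on which the estimate is accurate for $p$ and for $q$ must then intersect. Hence

$$\|\Phi(p-q)\|\le1/4\quad\Longrightarrow\quad|U(p)-U(q)|\le2\alpha. \tag{11}$$

**Step 3.** For distributions $\mu_1,\ldots,\mu_m$, the polarization identity reads

$$m!\,f(\mu_1,\ldots,\mu_m)=\sum_{\emptyset\ne S\subseteq\{1,\ldots,m\}}(-1)^{m-|S|}\,|S|^m\,U\Big(\frac1{|S|}\sum_{j\in S}\mu_j\Big).$$

Let $\mu_2,\ldots,\mu_m$ be the point masses at the entries of $y$, and compare $\mu_1=p$ with $\mu_1=q$. The corresponding mixtures differ by $0$ or by $(p-q)/|S|$. By (11), $\|\Phi(p-q)\|\le1/4$ therefore implies $|f(p-q,y)|\le C_0\alpha$, where $C_0$ depends only on $m$.

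Every signed measure of total mass zero and $\ell_1$-norm at most two is a difference of two distributions. By scaling, every $\mu$ of total mass zero satisfies

$$|f(\mu,y)|\le C_0\alpha\,\{\|\mu\|_1+4\|\Phi(\mu)\|\}.$$

**Step 4.** Apply the Hahn–Banach theorem to the linear functional $(\mu,\Phi(\mu))\mapsto f(\mu,y)$. It gives a function $h_y$ with $\|h_y\|_\infty\le C_0\alpha$ and a vector $w_y$ with $\|w_y\|\le4C_0\alpha$, such that

$$f(\mu,y)=h_y(\mu)+\langle w_y,\Phi(\mu)\rangle$$

for all $\mu$ of total mass zero. Taking $\mu$ to be the difference of the point masses at $x$ and $x_0$, we get

$$|f(x,y)-f(x_0,y)-\langle w_y,\Phi(x)\rangle|\le2C_0\alpha.$$

The vectors $a_x=2^{-1/2}\big(1,\Phi(x)/\sqrt{3N}\big)$ and $b_y=2^{1/2}\big(f(x_0,y),\sqrt{3N}\,w_y\big)$ thus satisfy (7), with $\eta=2C_0\alpha$ and $\Gamma\le C(1+\alpha\sqrt N)$. This proves Theorem 7.

**Step 5.** For Corollary 8, let $W$ be a symmetric Hadamard matrix whose order $k'$ is a power of two in $(k/2,k]$. Its operator norm is $\sqrt{k'}$. If (7) holds for $W$ with $\eta\le1/2$, then

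$$k'^2/2\le\sum_{x,y}W(x,y)\langle a_x,b_y\rangle\le k'^{3/2}\,\Gamma.$$

Theorem 7, at degree two, now gives $N_1(W,\alpha)\ge ck\alpha^{-2}$ for small $\alpha$ and large $k$. Averaging $W$ over the pairs among $m$ arguments gives a kernel of degree $m$ with the same functional $U$. For bounded $k$, the one-round lower bound follows from Theorem 6. The other claims follow from Theorems 4, 5 and 6, since $R\le k$. $\square$

### A.7 Proof of Theorem 9

**Part (i).** Take vectors as in (7), with $\eta=\alpha$ and $\Gamma=\Gamma_f(\alpha)$. If $\Gamma\le\alpha^{-1}$, the first claim follows from Theorem 7. Otherwise, run Algorithm 2 with

$$\phi(y)=b_y/\Gamma,\qquad\psi_\nu(x)=2^{-1/2}\big(a_x,f(x,\nu)\big),\qquad\delta=\sqrt{\alpha/\Gamma}\le\alpha.$$

For $e$ and $\Delta$ as in Proposition 3, the approximation error in (7) contributes at most $\alpha\|e\|_1\|\Delta\|_1\le4\alpha$ to $f(e,\Delta)$. Hence

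$$|f(e,\nu+\Delta)|\le\sqrt2\,\delta+\sqrt2\,\Gamma\delta^2+4\alpha\le7\alpha.$$

Proposition 3 gives the first claim. For the second, apply the first at accuracy $C\alpha$, and bound $\Gamma_f(C\alpha)$ by Theorem 7. If $C\alpha\ge1$, the estimate zero already suffices.

**Part (ii).** Use the distributions in Step 1 of Section A.5, with $d=1$ and $\beta=1$. Set $f=\chi\{L(0)\}$ if the $m$ arguments have distinct first coordinates and lie on the graph of a common affine map $L$. Set $f=0$ otherwise.

Then $U(u_L)=\rho'\chi\{L(0)\}$, where $\rho'\ge1-\binom m2/s\ge1/2$ is the probability that the first coordinates are distinct. Lemma 10 and (10) give $N_\infty(f,\alpha)\ge s/54$.

On the other hand, two points with distinct first coordinates determine $L$. Since $m-1\ge2$, each function $f(\cdot,y)$ has at most $s$ nonzero values. Taking the $a_x$ to be the standard basis and $b_y=f(\cdot,y)$ gives $\Gamma_f(0)\le\sqrt s$. Theorem 7 then gives $N_1(f,\alpha)\le Cs\,\alpha^{-2}\log s$. $\square$

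## References

Acharya, J., Canonne, C. L., and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*.

Bell, J., Bellet, A., Gascón, A., and Kulkarni, T. (2020). Private protocols for U-statistics in the local model and beyond. *AISTATS*. arXiv:1910.03861.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*.

Butucea, C. and Issartel, Y. (2021). Locally differentially private estimation of functionals of discrete distributions. *NeurIPS*.

Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*. arXiv:2003.04773.

Chaudhuri, K., Loh, P.-L., Pandey, S., and Sarkar, P. (2024). On differentially private U statistics. arXiv:2407.04945.

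Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*.

Edmonds, A., Nikolov, A., and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. *ITCS*.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. (2023). On computing pairwise statistics with local differential privacy. *NeurIPS*. arXiv:2406.16305.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.

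Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*.

Shi, C., Xu, T., Bergsma, W., and Li, L. (2021). Double generative adversarial networks for conditional independence testing. *Journal of Machine Learning Research*.

Sinh, Q. and Ramon, J. (2026). Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986.
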